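\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{Every Ergodic Source of Finite Positive Entropy Is Isomorphic to a Reversible Machine Driven by I.I.D.\ Noise of the Same Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

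\begin{abstract}
We ask whether the unpredictable part of a stationary source can be separated exactly from its predictable part. A separation by a direct product is impossible in general, and the products given by Austin's weak Pinsker theorem leave some entropy outside the noise. We prove that an exact separation exists once the noise may choose how the predictable part moves.

Let a stationary ergodic source have finite entropy rate $h>0$, and let $p$ be any finite probability vector of entropy $h$. Then the source is isomorphic to a process $(Z_n,S_n)$ with $S_{n+1}=T_{Z_n}S_n$. The noise $Z$ is i.i.d.\ with law $p$, the maps $T_a$ are invertible and measure preserving, and $S_0$ is independent of the entire two-sided sequence $Z$. Equivalently, the source is a step skew product over a Bernoulli shift with zero fiber entropy.

For $0<h<1$ bit, the source is also isomorphic to a binary source that attains the entropy lower bound on prediction error in both directions of time. Its forward and backward Bayes predictors make the same errors, and these errors are i.i.d. The isomorphisms are measurable two-sided codes, and we do not claim that they are computable.
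\end{abstract}

\begin{IEEEkeywords}
Stationary ergodic sources, innovations, Bayes error, weak Pinsker property, step skew products, interleaving.
\end{IEEEkeywords}

\section{Introduction}

Prediction theory has long sought to describe a stationary process as a predictable mechanism driven by fresh noise. Wold's decomposition does this for linear prediction, and Wiener and Rosenblatt studied the nonlinear problem \cite{Wiener,Rosenblatt}. For a binary source with entropy rate $h$, the infinite-past Bayes error $e$ satisfies
\begin{equation}
H_2^{-1}(h)\le e\le h/2,
\label{eq:fano}
\end{equation}
where $H_2$ is the binary entropy function on $[0,1/2]$ \cite{FMG,DS}. The lower bound is attained by a known signal in independent Bernoulli noise, and the prediction errors are then the noise itself. Leshem \cite{Leshem} recently constructed a computable predictor that is Bayes optimal for primitive-recursive signals in such noise, for computable stationary ergodic sources, and for primitive-recursive interleavings of independent sources. He points out that optimal prediction need not leave a random-looking error sequence. This suggests a structural question: after a lossless stationary recoding, how close is a general ergodic source to a predictable signal in independent noise?

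In ergodic theory the question goes back to Pinsker \cite{Pinsker}. He conjectured that every ergodic system is the direct product of a system of zero entropy and a K-system, meaning one with no nontrivial factor of zero entropy. Ornstein disproved this, and also found K-systems that are not Bernoulli \cite{OrnsteinK,OrnsteinP}. Two positive results remain. Sinai's theorem \cite{Sinai} gives an i.i.d.\ factor that carries all the entropy, but the motion of the rest of the system may then depend on the whole past and future of this noise. Austin \cite{Austin} proved Thouvenot's weak Pinsker property \cite{Thouvenot77} for all ergodic systems. It gives a direct product with an i.i.d.\ process, and the entropy of the other factor is arbitrarily small but in general not zero.

Between direct products and arbitrary extensions lie Kakutani's random compositions \cite{Kakutani}. At each step an i.i.d.\ symbol $Z_n$ selects one of finitely many invertible measure-preserving maps, which is applied to a state:
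\begin{equation}
S_{n+1}=T_{Z_n}S_n,\qquad S_0\text{ independent of }(Z_n)_{n\in\Z}.
\label{eq:walk}
\end{equation}
We call the family $(T_a)$ a \emph{reversible machine}. These systems are a standard source of examples. They include Meilijson's K-systems \cite{Meilijson}, Kalikow's non-Bernoulli $[T,T^{-1}]$ process \cite{Kalikow82}, and the walks on group orbits surveyed by Vershik \cite{Vershik}. We show that they exhaust the ergodic systems of finite positive entropy, even when the noise must carry all the entropy.

The form \eqref{eq:walk} is more restrictive than an innovation representation. There, each noise symbol need only be independent of the past, and the state usually remembers the earlier noise. In \eqref{eq:walk} the state is independent of the earlier noise as well, and the same sequence $Z$ is the innovation in both directions of time.

Our contributions are the following.
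\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every ergodic system of finite entropy $h>0$ is isomorphic to a system \eqref{eq:walk}, for every finite noise law $p$ with $H(p)=h$ (Theorem~\ref{thm:main}). In particular, every ergodic system of entropy one bit arises from tossing a fair coin to choose between two measure-preserving transformations. Austin's theorem covers $H(p)<h$. To our knowledge the endpoint was not known.
\item If $h=H_2(\varepsilon)$ with $0<\varepsilon<1/2$, the system is isomorphic to a binary source $Y_n=W_n\oplus Z_n$, where $Z$ is Bernoulli$(\varepsilon)$ noise and $W_n$ is read from the state of the machine (Theorem~\ref{thm:binary}). The bit $W_n$ is determined by the past of $Y$ and also by its future. Hence the lower bound in \eqref{eq:fano} is attained in both directions, with a common i.i.d.\ error sequence.
\end{enumerate}

The proof uses rested interleaving, in which a stream advances only when it is selected, as in \cite[Sec.~VI]{Leshem}. Iterating Austin's theorem gives a decreasing sequence of factors, a weak Pinsker filtration in the terminology of Benzoni \cite{Benzoni}. We turn its Bernoulli increments into interleaved streams. Each stream drives a finite register, and its schedule is read from the later levels. Kalikow \cite{Kalikow12} earlier used a Bernoulli direct factor to obtain a different normal form, with continuous conditional probabilities on a countable alphabet. Moving independent symbols along orbits is a known device \cite{RW,BHI}. The coding step for (ii) follows the marker and random-coding methods of generator theorems \cite{Krieger,Kieffer}.

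Section~\ref{sec:prelim} gives the definitions and the results we quote. Section~\ref{sec:registers} treats Bernoulli sources. Sections~\ref{sec:streams} and~\ref{sec:stages} construct finite interleavings, and Section~\ref{sec:main} passes to the limit. Section~\ref{sec:binary} proves the prediction theorem. Two coding lemmas are proved in the appendices.

\section{Sources and Reversible Machines}
\label{sec:prelim}

A \emph{system} $(\Omega,\cB,\mu,T)$ is an invertible measure-preserving transformation of a standard probability space. A two-sided stationary source is a system under the shift. An isomorphism of sources is an almost surely invertible measurable code that commutes with the shift and carries one law to the other. All statements hold modulo null sets, and entropy is measured in bits.

For a random variable $\xi$ we write $\xi_n=\xi\circ T^n$ and $\xi_a^b=(\xi_a,\dots,\xi_b)$. We call $\xi$ \emph{finite} if it takes finitely many values, and a \emph{generator} if $(\xi_n)_{n\in\Z}$ generates $\cB$. A \emph{factor} is a $\sigma$-algebra $\cE\subseteq\cB$ with $T^{-1}\cE=\cE$. Throughout, $A=\{0,\dots,d-1\}$ with $d\ge2$, the law $p$ on $A$ has positive entries, and $\theta$ is the left shift on $A^\Z$.

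\subsection{Machines and their walks}

\begin{definition}[Reversible machine]
A \emph{reversible machine} is a standard probability space $(\Sigma,\nu)$ with invertible measure-preserving maps $T_a$, $a\in A$. Its \emph{$p$-walk} is the system
\[
(z,s)\longmapsto(\theta z,T_{z_0}s)\quad\text{on}\quad(A^\Z\times\Sigma,\ p^\Z\times\nu).
\]
We write $Z_n$ for the noise symbol and $S_n$ for the state at time $n$.
\end{definition}

The word ``reversible'' refers to the invertible updates. Detailed balance is not required. When the noise carries all the entropy, the machine is predictable in the following sense.

\begin{proposition}[Zero fiber entropy]
\label{prop:zero}
Suppose that a $p$-walk has entropy $H(p)$, and let $g$ be a finite measurable function on $\Sigma$. Then $g(S_0)$ is determined by $(g(S_n),Z_n)_{n<0}$.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be generated by this past. The symbol $Z_0$ is independent of $\mathcal P\vee\sigma(S_0)$. The entropy rate of $(g(S_n),Z_n)$ is therefore $H(g(S_0)\mid\mathcal P)+H(p)$, and it is at most $H(p)$.
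\end{proof}

We will recognize walks through a $\sigma$-algebra of states.

\begin{lemma}[Recognition]
\label{lem:recognize}
Let $Z$ be an $A$-valued variable on a system, and let $\cF\subseteq\cB$ be a $\sigma$-algebra. Suppose that
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item $(Z_n)_{n\in\Z}$ has law $p^\Z$ and is independent of $\cF$;
\item $\cF\vee\sigma(Z_0)=T^{-1}\cF\vee\sigma(Z_0)$;
\item $\cF$ and $(Z_n)_{n\in\Z}$ together generate $\cB$.
\end{enumerate}
Then the system is isomorphic to a $p$-walk with noise $(Z_n)$ and $\sigma(S_0)=\cF$.
\end{lemma}

\begin{proof}
Choose a variable $S$ with values in a standard Borel space such that $\sigma(S)=\cF$, and let $\nu$ be its law. By (M2) there are measurable maps $T_a,T'_a$ with $S_1=T_{Z_0}S_0$ and $S_0=T'_{Z_0}S_1$. By (M1) and stationarity, both $S_0$ and $S_1$ have law $\nu$ given $Z_0=a$. Hence $T_a$ preserves $\nu$ and has inverse $T'_a$. The map $\omega\mapsto((Z_n)_n,S_0)$ carries $\mu$ to $p^\Z\times\nu$ and $T$ to the walk. It is an isomorphism by (M3).
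\end{proof}

\subsection{Results used in the proofs}

Besides standard entropy theory, we use the following theorems.

\begin{fact}[Austin \cite{Austin}]
\label{fact:austin}
Let an ergodic system have finite positive entropy, and let $\eta>0$. Then $\cB=\cB'\vee\cE$ for two independent factors, where $\cB'$ is Bernoulli and $\cE$ has entropy less than $\eta$.
\end{fact}

\begin{fact}[Ornstein theory \cite{Ornstein70,FO,OrnsteinBook}]
\label{fact:ornstein}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Bernoulli shifts of equal finite entropy are isomorphic. A stationary irreducible aperiodic finite Markov chain is Bernoulli.
\item For every $p$ and $\eta>0$ there is $\delta>0$ with the following property. Let $\xi$ be an $A$-valued variable on a Bernoulli system of entropy $H(p)$. Suppose that the law of $\xi$ is within $\delta$ of $p$ in total variation and that its entropy rate exceeds $H(p)-\delta$. Then there is a generator $\xi'$ whose process has law $p^\Z$ and which satisfies $\mu(\xi'\ne\xi)<\eta$.
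\end{enumerate}
\end{fact}

Part (b) is the strong form of the isomorphism theorem. It also follows from the finitely determined property of i.i.d.\ processes and the density of isomorphisms among ergodic joinings \cite{BKS}.

\begin{fact}[Towers and orbit matchings]
\label{fact:towers}
Let $\cE$ be a nonatomic factor of an ergodic system.
\begin{enumerate}[label=(\alph*)]
\item Given a finite $\cE$-measurable variable, $N\ge1$, and $\eta>0$, there is a set $B\in\cE$, independent of that variable, such that $B,TB,\dots,T^{N-1}B$ are disjoint and have total measure greater than $1-\eta$.
\item If $F,G\in\cE$ have equal measure, there is an $\cE$-measurable $\tau:F\to\Z$ such that $\omega\mapsto T^{\tau(\omega)}\omega$ is a bijection from $F$ onto $G$.
\end{enumerate}
\end{fact}

Part (a) is the strong Rokhlin lemma \cite{Shields}. Part (b) is Hopf's lemma: match the unmatched parts of $F$ and $G$ greedily by each power of $T$ in turn, and use ergodicity to see that nothing remains.

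\section{Finite Machines for Bernoulli Sources}
\label{sec:registers}

Let $(b_n)$ be fair coin flips, and put
\[
D_n=(b_{n-r-1},\dots,b_{n+r}),\qquad z_n=b_{n+r+1}\oplus b_{n-r-1}.
\]
Then $z$ is again a fair coin sequence, independent of $D_0$, and each value of $z_n$ permutes the states. Moreover, $(z,D_0)$ determines $b$. A state that is independent of the noise can therefore hold a long window of the source. For general $p$ we need an approximate version of this example.

\begin{definition}[Registers]
Let $K>d$ be prime, write $\Z_K=\Z/K\Z$, and let $r\ge0$. A \emph{register} is the machine on $\Z_K^{2r+2}$ with the uniform law and the permutations
\[
\pi_a(u_{-r-1},u_{-r},\dots,u_r)=(u_{-r},\dots,u_r,\ d\,u_{-r-1}+a),\qquad a\in A.
\]
The \emph{core} of the state $D=(u_{-r-1},\dots,u_r)$ is $C(D)=(u_{-r},\dots,u_r)$. A \emph{register presentation} is an isomorphism $\Phi:b\mapsto(z,D)$ from $(A^\Z,p^\Z,\theta)$ onto the $p$-walk of a register.
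\end{definition}

The core $C(D)$ can be read from $D$. It can also be read from $\pi_aD$ without knowing $a$.

\begin{lemma}[Registers hold long windows]
\label{lem:register}
For every $r\ge0$ and $\eta>0$ there is a register presentation in which the coordinates $-r,\dots,r$ of $b$ agree with a function of $C(D)$ with probability greater than $1-\eta$.
\end{lemma}

The proof, in Appendix~\ref{app:register}, labels $\Z_K$ at random and corrects the labeled process by Fact~\ref{fact:ornstein}(b).

\section{Rested Streams}
\label{sec:streams}

From now on, fix an ergodic system of entropy $h=H(p)$. Apply Fact~\ref{fact:austin} and split the Bernoulli factor further by Fact~\ref{fact:ornstein}(a). This divides the system into two independent factors of entropy $h/2$, one of them Bernoulli. Iterating, we obtain factors $\cB=\cE_0\supseteq\cE_1\supseteq\cdots$ with
\begin{equation}
\cE_{j-1}=\cB_j\vee\cE_j,
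\label{eq:filtration}
\end{equation}
where $\cB_j$ is Bernoulli and independent of $\cE_j$, and both have entropy $2^{-j}h$. These factors are nonatomic. They remain fixed throughout the construction.

\begin{definition}[Streams]
Let $J\in\cE_j$ have measure $2^{-j}$. A \emph{level-$j$ stream with schedule $J$} is a random sequence $b=(b(i))_{i\in\Z}$ such that
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $b$ has law $p^\Z$ and is independent of $\cE_j$;
\item $\cE_{j-1}=\sigma(b)\vee\cE_j$;
\item $b\circ T=\theta b$ on $J$, and $b\circ T=b$ off $J$.
\end{enumerate}
\end{definition}

Let $\cdots<t_{-1}<0\le t_0<t_1<\cdots$ be the times at which the orbit visits $J$. Condition (S3) gives $b(i)=b(0)\circ T^{t_i}$. Conversely, reading any function on $J$ at the times $t_i$ produces a sequence that satisfies (S3).

The next lemma is a special case of Thouvenot's relative isomorphism theorem \cite{Thouvenot75}. We include a direct proof.

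\begin{lemma}[Existence]
\label{lem:exist}
Every $J\in\cE_j$ of measure $2^{-j}$ is the schedule of a level-$j$ stream.
\end{lemma}

\begin{proof}
Put $m=2^j$. Let $y$ be a finite generator of $\cB_j$ whose process is i.i.d.\ with some law $q$, so that $mH(q)=H(p)$. Partition $\Omega$ into $m$ sets in $\cE_j$ of equal measure. By Fact~\ref{fact:towers}(b), choose $\cE_j$-measurable $\tau_1,\dots,\tau_m$ such that $T^{\tau_l}$ maps $J$ onto the $l$th set. Read the function $(y\circ T^{\tau_1},\dots,y\circ T^{\tau_m})$ at the times $t_i$.

The resulting sequence lists every $y_n$ exactly once, in an $\cE_j$-measurable order. It therefore satisfies (S1)--(S3) with $q^{\otimes m}$ in place of $p$. Compose it with an isomorphism from the $q^{\otimes m}$-shift to the $p$-shift.
\end{proof}

A small change of schedule needs only a small change of stream.

\begin{lemma}[Rescheduling]
\label{lem:reschedule}
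Let $b$ be a level-$j$ stream with schedule $J$. Let $J^n\in\cE_j$ have measure $2^{-j}$ and satisfy $\mu(J^n\triangle J)\to0$. Then there are level-$j$ streams $b^n$ with schedules $J^n$ such that $\mu(\varphi(b^n)\ne\varphi(b))\to0$ for every finite measurable function $\varphi$ on $A^\Z$.
\end{lemma}

\begin{proof}
Match $J^n\setminus J$ to $J\setminus J^n$ by Fact~\ref{fact:towers}(b), and put $\tau=0$ on $J^n\cap J$. Define $b^n$ by reading $b(0)\circ T^\tau$ at the visits to $J^n$. Then $b^n(i)=b(s(i))$ for an $\cE_j$-measurable permutation $s$ of $\Z$, so $b^n$ is a stream.

Fix $r\ge1$. If the orbit avoids $J^n\triangle J$ between the times $t_{-r}$ and $t_r$, then $s(i)=i$ for $|i|\le r$. The probability of this event tends to one. This proves the claim when $\varphi$ depends on finitely many coordinates. The general case follows by approximation, which is uniform in $n$ because every $b^n$ has law $p^\Z$.
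\end{proof}

We also reserve time for every level in advance. Choose events $O_j\in\cB_{j+1}$ with $\mu(O_j)=1/(2^j-1)$ for $j\ge1$. They are independent, and $\prod_{i>j}(1-\mu(O_i))=1-2^{-j}$. The sets
\[
J_j^*=O_j\setminus\bigcup_{i>j}O_i\in\cE_j
\]
therefore have measures $2^{-j}$ and partition $\Omega$. Put $R_k=\bigcup_{j>k}J_j^*$. Then $R_k\in\cE_{k+1}$ and $\mu(R_k)=2^{-k}$.

\section{Interleaving Finitely Many Streams}
\label{sec:stages}

\begin{definition}[Stages]
A \emph{stage $k$} consists, for $1\le j\le k$, of a level-$j$ stream $b^j$ with schedule $J_j$ and a register presentation $\Phi_j$. Write $(z^j,D^j)=\Phi_j(b^j)$ and $\zeta^j=z^j(0)$. Define the \emph{view}
\[
V^j=\begin{cases}(1,C(D^j))&\text{on }J_j,\\ (0,D^j)&\text{off }J_j.\end{cases}
\]
We require that $J_1,\dots,J_k,R_k$ partition $\Omega$ and that
\begin{equation}
J_j\in\sigma(V^{j+1},\dots,V^k)\vee\cE_k,\qquad 1\le j\le k.
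\label{eq:triangular}
\end{equation}
Stage $0$ has no streams.
\end{definition}

The variables $z^j$, $D^j$, and $V^j$ are $\cE_{j-1}$-measurable. For a given stage put
\[
D=(D^1,\dots,D^k),\quad V=(V^1,\dots,V^k),\quad
\cF_k=\sigma(D)\vee\cE_k,\quad \cG_k=\sigma(V)\vee\cE_k.
\]
Let $Z^\circ=\zeta^j$ on $J_j$, and let $Z^\circ$ be a blank symbol on $R_k$. By (S3),
\begin{equation}
D^j\circ T=\pi^j_{Z^\circ}D^j\ \text{ on }J_j,\qquad D^j\circ T=D^j\ \text{ off }J_j,
\label{eq:update}
\end{equation}
where $\pi^j_a$ are the permutations of the $j$th register.

To fill the blanks, take the product of the system with an independent sequence $z^0$ of law $p^\Z$. Put $\widehat Z_n=Z_n^\circ$ if this symbol is not blank, and $\widehat Z_n=z^0(n)$ otherwise.

\begin{lemma}[Properties of a stage]
\label{lem:stage}
At every stage $k$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\cG_k\subseteq\cF_k\cap T^{-1}\cF_k$, and $\cF_k\vee\sigma(Z_0^\circ)=T^{-1}\cF_k\vee\sigma(Z_0^\circ)$.
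\item $\cF_k$ and $(Z_n^\circ)_{n\in\Z}$ generate $\cB$.
\item $(\widehat Z_n)_{n\in\Z}$ has law $p^\Z$ and is independent of $\cF_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The view $V^j$ is a function of $(\ind_{J_j},D^j)$. By \eqref{eq:update} it is also a function of $(\ind_{J_j},D^j\circ T)$. Using \eqref{eq:triangular} for $j=k,k-1,\dots,1$, we find that every $J_j$ and $V^j$ is measurable with respect to both $\cF_k$ and $T^{-1}\cF_k$. Given the schedules and $Z_0^\circ$, the update \eqref{eq:update} is invertible. This proves the equality.

(b) By (a), the $\sigma$-algebra in question is invariant under $T$. It contains $J_j$ and $D^j$. It also contains $z^j$, which is obtained by reading $Z^\circ$ at the visits to $J_j$. Hence it contains $b^1,\dots,b^k$ and $\cE_k$, which generate $\cB$ by (S2).

(c) For $0\le j\le k$, let $\Gamma^j$ be the sequence that equals $Z_n^\circ$ at the visits to $J_{j+1}\cup\dots\cup J_k$ and $z^0(n)$ at all other times. Thus $\Gamma^k=z^0$ and $\Gamma^0=\widehat Z$. Fix $j\ge1$ and condition on $\cE_j\vee\sigma(D^1,\dots,D^j)$. This $\sigma$-algebra contains $\cF_k$, all visit times to $J_j,\dots,J_k$, and the sequences $z^{j+1},\dots,z^k$.

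By (S1) and (S2), the streams $b^1,\dots,b^j$ and the factor $\cE_j$ are mutually independent. Also $z^j$ is independent of $D^j$. Under the conditioning, $z^j$ and $z^0$ therefore remain independent with law $p^\Z$. It follows that $\Gamma^j$ and $\Gamma^{j-1}$ have the same conditional law: they have the same fixed values at the visits to $J_{j+1}\cup\dots\cup J_k$, and are i.i.d.\ elsewhere. Hence all the $\Gamma^j$ have the same law given $\cF_k$, namely $p^\Z$.
\end{proof}

The state of a stage still contains the factor $\cE_k$, which has positive entropy. The next lemma replaces half of that entropy by a new register.

\begin{lemma}[Refinement]
\label{lem:refine}
Let a stage $k$, a finite $\cG_k$-measurable variable $g$, and $\eta>0$ be given. There are a stage $k+1$ with the same $\Phi_1,\dots,\Phi_k$ and a $\cG_{k+1}$-measurable replacement for $g$, with values in the same set, such that the vector
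\[
\bigl(g,\ (\ind_{J_j},\zeta^j,D^j)_{j\le k}\bigr)
\]
changes with probability less than $\eta$.
\end{lemma}

\begin{proof}
Take a level-$(k+1)$ stream $b^{k+1}$ with schedule $J^*_{k+1}$. For each $n$, present it by Lemma~\ref{lem:register} with radius $n$ and error $1/n$. Denote the resulting view by $V^{k+1,n}$. We define new schedules $J_j^n$, streams $b^{j,n}$, and views $V^{j,n}$ in the order $j=k,\dots,1$.

Suppose that the levels $i$ with $j<i\le k$ have been treated, that their new schedules are disjoint from each other and from $R_k$, and that $V^{i,n}\to V^i$ in probability. Put
\[
\cH_j^n=\sigma(V^{j+1,n},\dots,V^{k+1,n})\vee\cE_{k+1}\subseteq\cE_j.
\]
The sets whose distance in measure from $\cH_j^n$ tends to zero form a $\sigma$-algebra. It contains $\cE_{k+1}$ and the events defined by $V^{j+1},\dots,V^k$. It also contains the cylinder events of $b^{k+1}$, because a view determines the core. By (S2), it therefore contains
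\begin{equation}
\sigma(V^{j+1},\dots,V^k)\vee\cE_k.
\label{eq:approximable}
\end{equation}

By \eqref{eq:triangular}, $J_j$ is thus a limit of sets in $\cH_j^n$. The occupied set $R_k\cup J_{j+1}^n\cup\dots\cup J_k^n$ belongs to $\cH_j^n$ and has measure $2^{-j}$. Its overlap with $J_j$ tends to zero. Remove it from the approximating sets. Then adjust their measures to exactly $2^{-j}$ within its complement. This is possible because $\cH_j^n$ is nonatomic and $1-2^{-j}\ge2^{-j}$. We obtain $J_j^n\in\cH_j^n$ with $\mu(J_j^n\triangle J_j)\to0$.

Lemma~\ref{lem:reschedule} supplies streams $b^{j,n}$ with these schedules. Since $\Phi_j$ is fixed, the new values of $\zeta^j$, $D^j$, and $V^j$ converge in probability to the old ones. This completes the induction.

For every $n$ the resulting data form a stage $k+1$. The argument leading to \eqref{eq:approximable} applies also for $j=0$ and provides the approximations to $g$. Take $n$ large.
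\end{proof}

\section{The Representation Theorem}
\label{sec:main}

\subsection{The limit of the stages}

We construct stages $k=0,1,2,\dots$, each with a finite list of \emph{marked} variables. These are finite and $\cG_k$-measurable. At stage $k$ we may add variables to the list, and we then choose a budget $0<\eta_k\le\eta_{k-1}/2$, where $\eta_{-1}=1$. We pass to the next stage by Lemma~\ref{lem:refine}, applied to the vector of marked variables with error $\eta_k/2$.

By the Borel--Cantelli lemma, every marked variable and every $\ind_{J_j}$, $\zeta^j$, and $D^j$ is almost surely eventually constant along the stages. We denote the limits by bars. For every $k$,
\begin{equation}
\mu(\text{one of these variables at stage $k$ differs from its limit})\le\eta_k.
\label{eq:budget}
\end{equation}
The sets $\bar J_j$ are disjoint and have measures $2^{-j}$, so they partition $\Omega$. Define
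\[
Z=\bar\zeta^j\text{ on }\bar J_j,\qquad
\bar\cF_m=\sigma(\bar D^1,\dots,\bar D^m)\vee\cE_m,\qquad
\cF=\bigcap_m\bar\cF_m.
\]
Since $\bar D^j$ is $\cE_{j-1}$-measurable, the $\bar\cF_m$ decrease and every $\bar D^j$ is $\cF$-measurable.

\begin{proposition}[Properties of the limit]
\label{prop:limit}
The pair $(Z,\cF)$ satisfies (M1) and (M2). Suppose moreover that $g^{(k)}$ is $\cG_k$-measurable for all large $k$, takes values in a fixed finite set, and converges in probability. Then its limit is measurable with respect to $\cF\cap T^{-1}\cF$.
\end{proposition}

\begin{proof}
Fix $m$. At every stage $k\ge m$, the views $V^{m+1},\dots,V^k$ are $\cE_m$-measurable. Hence $J_j\in\sigma(V^{j+1},\dots,V^m)\vee\cE_m$ for $j\le m$, and $g^{(k)}$ is measurable with respect to $\sigma(V^1,\dots,V^m)\vee\cE_m$. Replacing these finitely many views by their limits changes the corresponding functions with probability at most $\eta_k$. Letting $k\to\infty$ gives
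\[
\bar J_j\in\sigma(\bar V^{j+1},\dots,\bar V^m)\vee\cE_m\qquad(j\le m),
\]
and shows that $\lim g^{(k)}$ is measurable with respect to $\sigma(\bar V^1,\dots,\bar V^m)\vee\cE_m$.

The update \eqref{eq:update} also passes to the limit, with $Z$ in place of $Z^\circ$. The proof of Lemma~\ref{lem:stage}(a) used only these relations. It shows that $\lim g^{(k)}$ is measurable with respect to $\bar\cF_m\cap T^{-1}\bar\cF_m$ for every $m$, which is the last assertion. It also shows that
\begin{equation}
\bar\cF_m\vee\sigma(Z_0)=T^{-1}\bar\cF_m\vee\sigma(Z_0).
\label{eq:M2m}
\end{equation}

A decreasing intersection commutes with adjoining a finite variable. Indeed, let a bounded $\psi$ be measurable with respect to every $\bar\cF_m\vee\sigma(Z_0)$. On $\{Z_0=a\}$ we have
\[
\psi=\frac{\E[\psi\ind_{\{Z_0=a\}}\mid\bar\cF_m]}{\mu(Z_0=a\mid\bar\cF_m)}.
\]
By reverse martingale convergence the same identity holds with $\cF$, where the denominator is positive on $\{Z_0=a\}$. The same argument applies to $T^{-1}\bar\cF_m$. Intersecting \eqref{eq:M2m} over $m$ now proves (M2).

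For (M1), fix $F\in\cF$ and a word $w\in A^{2r+1}$. Since $F\in\bar\cF_k$, it is within $\eta_k$ of a set in the $\sigma$-algebra $\cF_k$ of stage $k$. Also, $Z_0$ differs from the stage-$k$ symbol $\widehat Z_0$ with probability at most $2^{-k}+\eta_k$. Lemma~\ref{lem:stage}(c), with $k\to\infty$, gives
\[
\mu(F\cap\{Z_{-r}^r=w\})=\mu(F)\prod_ip(w_i).\qedhere
\]
\end{proof}

\subsection{Recovering the source}

It remains to ensure that the intersection defining $\cF$ loses no part of the source. The marked variables serve this purpose.

At stage $k$, call a word over $A$ a \emph{completion} on an interval if it agrees there with every nonblank symbol $Z_n^\circ$. Let $E\in\cB$ and $\alpha>0$. By Lemma~\ref{lem:stage}(b), $E$ is within $\alpha$ of an event determined by $D_0$, the symbols $Z_n^\circ$ with $|n|\le r$, and a finite $\cE_k$-measurable variable $\xi$, for suitable $r$ and $\xi$. Since $R_k\in\cE_k$, we may let $\xi$ record the positions of the blanks in $[-r,r]$. We obtain a function $\Psi$ such that
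\begin{equation}
\mu\bigl(\Psi(\xi_0,D_0,w)=\ind_E\text{ for every completion $w$ on }[-r,r]\bigr)>1-\alpha.
\label{eq:approx}
\end{equation}
Fix a sequence $(E_k)_{k\ge0}$ in which every member of a countable dense subset of $\cB$ occurs infinitely often.

\begin{theorem}[Representation by a reversible machine]
\label{thm:main}
Let $(\Omega,\cB,\mu,T)$ be an ergodic system of finite entropy $h>0$. Let $p$ be a finite probability vector with positive entries and $H(p)=h$. Then the system is isomorphic to the $p$-walk of a reversible machine. Given a finite variable $g$ and $\eta>0$, the isomorphism can be chosen so that $g$ agrees with a function of $S_0$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Since $\cG_0=\cB$, we may mark $g$ at stage $0$ and require $\eta_0\le\eta$. At every stage $k$, apply \eqref{eq:approx} to $E_k$ with $\alpha=2^{-k}$. Mark the resulting $\xi$, and require $(2r+1)\eta_k\le2^{-k}$.

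By \eqref{eq:budget} and stationarity, the stage-$k$ variables equal their limits at all times in $[-r,r]$, except with probability at most $2^{-k}$. When they do, $Z_{-r}^r$ is a completion. Hence
\[
\mu\bigl(\Psi(\bar\xi,(\bar D^1,\dots,\bar D^k),Z_{-r}^r)\ne\ind_{E_k}\bigr)\le2^{1-k}.
\]
The variables $\bar\xi$ and $\bar D^j$ are $\cF$-measurable. Every member of the dense family is therefore measurable with respect to $\cF$ and $(Z_n)$, which proves (M3). Proposition~\ref{prop:limit} and Lemma~\ref{lem:recognize} give the isomorphism. Finally, $\bar g$ is $\cF$-measurable and $\mu(\bar g\ne g)\le\eta$.
\end{proof}

\begin{corollary}[Entropy is the only obstruction]
An ergodic system of finite entropy $h$ is isomorphic to a $p$-walk if and only if $h\ge H(p)$.
\end{corollary}

\begin{proof}
The noise is a factor, so the condition is necessary. If $h>H(p)$, Facts~\ref{fact:austin} and~\ref{fact:ornstein}(a) split off the $p$-shift as a direct factor, and all the maps $T_a$ can be equal. The case $h=H(p)$ is Theorem~\ref{thm:main}.
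\end{proof}

\begin{remark}[Three restrictions that cannot be imposed]
\label{rem:sharp}
Consider a K-system of finite entropy that is not Bernoulli \cite{OrnsteinK}. In Theorem~\ref{thm:main} its maps $T_a$ cannot all be equal. Otherwise the machine would be a factor of zero entropy, hence trivial, and the system would be Bernoulli. Its machine also cannot be finite, because a mixing finite Markov chain is Bernoulli.

Nor can the steps be required to be symmetric, as they are for $[T,T^{-1}]$. Suppose that an involution $a\mapsto a'$ preserves $p$ and satisfies $T_{a'}=T_a^{-1}$. Then replacing $z_n$ by $(z_{-n-1})'$ conjugates the walk to its inverse. There are K-systems of finite entropy that are not isomorphic to their inverses \cite{OS}.
\end{remark}

\section{Optimal Prediction in Both Directions of Time}
\label{sec:binary}

In this section $p=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon<1/2$, and $\gamma=(1/2-\varepsilon)/4$. We construct a bit of the state whose noisy observations determine the whole system.

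We first describe a stage by finite tables. Every finite $\cG_k$-measurable variable is a function of $V$ and a finite $\cE_k$-measurable variable. Similarly, by \eqref{eq:triangular}, a sufficiently fine finite $\cE_k$-measurable $\xi$ makes each $\ind_{J_j}$ a function of $(\xi,V^{j+1},\dots,V^k)$. There are then functions $v$ and $\Pi$ with
\begin{equation}
V_n=v(\xi_n,D_n),\qquad D_{n+1}=\Pi(\xi_n,a)D_n.
\label{eq:tables}
\end{equation}
Here $a=Z_n^\circ$ if this symbol is not blank, and $a$ is arbitrary otherwise. The vector $D$ is uniform and independent of $\cE_k$, so the tables are defined for every register value. The argument of Lemma~\ref{lem:stage}(a) shows that each $\Pi(x,a)$ is a permutation.

\begin{lemma}[Signaling through the noise]
\label{lem:signal}
Consider a stage $k$ and a number $0<\kappa\le1/2$ with $2^{-k}h<\gamma^2\kappa$. Let $f$ be binary and $\cG_k$-measurable, let $\xi$ be finite and $\cE_k$-measurable, and let $r\ge0$ and $\alpha>0$. Then there is a binary $\cG_k$-measurable $f'$ with $\mu(f'\ne f)\le\kappa$ such that $(\xi_0,D_0,\widehat Z_{-r}^{\,r})$ can be recovered from finitely many of the bits $f'_n\oplus\widehat Z_n$ with error probability less than $\alpha$.
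\end{lemma}

The proof is in Appendix~\ref{app:signal}.

\begin{theorem}[Two-sided innovations]
\label{thm:binary}
Let an ergodic system have entropy $h=H_2(\varepsilon)$ with $0<\varepsilon<1/2$. Then it is isomorphic to a walk with Bernoulli$(\varepsilon)$ noise $Z$ that carries a binary variable $W$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $W_0$ is a function of $S_0$ and also a function of $S_1$. In particular, $W_0$ is independent of $(Z_n)_{n\in\Z}$.
\item $Y=W\oplus Z$ is a generator.
\item $W_0$ is a function of $Y_{-\infty}^{-1}$ and also a function of $Y_1^\infty$. Almost surely,
\[
\mu(Y_0\ne W_0\mid Y_{-\infty}^{-1})=\mu(Y_0\ne W_0\mid Y_1^\infty)=\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The construction.}
Run the construction of Theorem~\ref{thm:main} with one more marked binary variable $f$, initially zero. At selected stages $k_1<k_2<\cdots$ we replace $f$ by Lemma~\ref{lem:signal}, before choosing the budget. Put $k_0=0$. Given $k_{i-1}$ and its budget, let $\kappa_i=\eta_{k_{i-1}}/2$. Let $k_i$ be the first later stage with $2^{-k_i}h<\gamma^2\kappa_i$.

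The $i$th replacement changes $f$ with probability at most $\kappa_i$. Hence $f$ converges to a limit $W$, which satisfies (a) by Proposition~\ref{prop:limit}. If $f'$ is the variable installed at stage $k_i$, the later refinements and replacements give
\begin{equation}
\mu(W\ne f')\le2\eta_{k_i}.
\label{eq:Wclose}
\end{equation}

We now specify the replacement at stage $k=k_i$. Apply \eqref{eq:approx} to $E_i$ with $\alpha=2^{-i}$, obtaining $\xi$, $r$, and $\Psi$. Lemma~\ref{lem:signal} gives $f'$ and a decoder $\Theta$ that reads an interval $[-M,M]$, where $M\ge r$. By \eqref{eq:tables}, there are a finite $\cE_k$-measurable variable $\Xi$ that determines $\xi_0$, and a function $G$, such that
\[
(f'_n\oplus w_n)_{|n|\le M}=G(\Xi,D_0,w)
\]
for every completion $w$ on $[-M,M]$. Mark $\Xi$, and require $(6M+5)\eta_k\le\alpha$.

\emph{Proof of (b).}
Consider the equation
\begin{equation}
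\Theta(G(\Xi,D_0,w))=(\xi_0,D_0,w_{-r}^r).
\label{eq:decode}
\end{equation}
By Lemmas~\ref{lem:stage}(c) and~\ref{lem:signal}, it holds with probability greater than $1-\alpha$ when $w$ is Bernoulli$(\varepsilon)$ and independent of $(\Xi,D_0)$. The pair $(\Xi,D_0)$ differs from its limit with probability at most $\eta_k$, and that limit is independent of the final noise $Z$. Therefore \eqref{eq:decode} holds for $w=Z_{-M}^M$ with probability greater than $1-\alpha-2\eta_k$.

By \eqref{eq:budget} and \eqref{eq:Wclose}, except with probability $3(2M+1)\eta_k$, this word is a completion and $W_n=f'_n$ on $[-M,M]$. In that case $G(\Xi,D_0,Z_{-M}^M)=Y_{-M}^M$. Combining these estimates with \eqref{eq:approx} gives
\[
\mu\bigl(\Psi(\Theta(Y_{-M}^M))\ne\ind_{E_i}\bigr)\le3\cdot2^{-i}.
\]
Thus $Y$ is a generator.

\emph{Proof of (c).}
The $\sigma$-algebra $\mathcal P=\sigma(S_0,Z_{-\infty}^{-1})$ contains $W_0$ and $Y_{-\infty}^{-1}$, and it is independent of $Z_0$. Hence
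\[
\mu(Y_0=1\mid\mathcal P)=\varepsilon+(1-2\varepsilon)W_0,\qquad H(Y_0\mid\mathcal P)=h.
\]
By (b), also $H(Y_0\mid Y_{-\infty}^{-1})=h$. The two conditional laws therefore coincide, which proves the forward assertions. For the backward assertions use $\sigma(S_1,Z_1^\infty)$, which contains $W_0$ by (a), together with $H(Y_0\mid Y_1^\infty)=h$.
\end{proof}

The forward and backward Bayes predictors of $Y_0$ both output $W_0$, and both have error $H_2^{-1}(h)$. By \eqref{eq:fano}, no isomorphic binary source has a smaller error in either direction. Part (a) concerns one time at once. The whole process $(W_n)$ is in general not independent of $(Z_n)$, since the noise drives the machine.

For a predictor $Q$ that maps finite binary strings to $[0,1]$, put $q_n=Q(Y_0^{n-1})$. Its cumulative expected zero--one loss is $L_N(Q,Y)=\sum_{n<N}|q_n-Y_n|$.

\begin{corollary}[Optimal predictors recover the noise]
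\label{cor:universal}
Let $Y$ be the source of Theorem~\ref{thm:binary}. If $L_N(Q,Y)/N\to\varepsilon$ almost surely, then $N^{-1}\sum_{n<N}|q_n-W_n|\to0$ almost surely. For deterministic $Q$, the error sequence therefore agrees with $Z$ outside a set of density zero. The same holds for the time-reversed source, with the same noise read backward.
\end{corollary}

\begin{proof}
Given $Y_{-\infty}^{n-1}$, the expected loss at time $n$ is $\varepsilon+(1-2\varepsilon)|q_n-W_n|$. Apply the strong law for bounded martingale differences. The backward case is identical.
\end{proof}

The hypothesis holds for the PPM predictor \cite{DS}. It also holds for the superpredictor of \cite{Leshem}, which has sublinear regret against PPM on every sequence.

\section{Scope and Further Directions}

Our results concern isomorphism classes. The codes may use the entire past and future of the original source, so they do not lower its Bayes error. We also use Austin's theorem without any effective control. It would be of interest to know when a computable source has such a representation on all its Martin-L\"of random realizations.

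Remark~\ref{rem:sharp} excludes equal maps, finite machines, and symmetric steps as general normal forms. We do not know whether the maps can always be chosen to commute, or to generate an amenable group. Infinite entropy and infinite noise alphabets are not treated here. The restriction $h<1$ in Theorem~\ref{thm:binary} is necessary for a general statement, because a binary source of entropy one is i.i.d.

\section{Conclusions}

Every ergodic source of finite positive entropy is isomorphic to a reversible machine driven by i.i.d.\ noise that carries all its entropy. The noise may have any finite law of that entropy, and the state at each time is independent of the whole noise sequence. The exact separation that fails for direct products therefore holds once a single noise symbol may select the next map. For entropy strictly between zero and one bit, the system can be observed through one noisy binary output, whose optimal forward and backward prediction errors are the noise itself.

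\appendices

\section{Proof of the Register Lemma}
\label{app:register}

\begin{proof}[Proof of Lemma~\ref{lem:register}]
Let $\delta$ be given by Fact~\ref{fact:ornstein}(b) for the error $\eta/(2r+1)$. Consider the chain
\[
U_i=d\,U_{i-1}+a_i\pmod K,
\]
where the $a_i$ are i.i.d.\ with law $p$ and $U_0$ is uniform. Chains of this kind were studied in \cite{CDG}. Every state leads to every state in exactly $n$ steps once $d^n\ge K$. The chain is thus irreducible and aperiodic, and its entropy rate is $H(p)$.

\emph{Choice of a labeling.}
For $\varphi:\Z_K\to A$, let $h_\varphi\le H(p)$ be the entropy rate of the process $L_i=\varphi(U_i)$. Conditioning each block of length $n$ on the state preceding it, as in \cite{Birch}, gives
\begin{equation}
h_\varphi\ge\frac1nH(L_1^n\mid U_0).
\label{eq:birch}
\end{equation}
Choose the values of $\varphi$ independently with law $p$. Fix $n$, and let $K>d^n$ be prime. The states reachable from $u$ in $j$ steps are $d^ju+c$ with $0\le c<d^j$. Call $u$ \emph{good} if all these states, for $1\le j\le n$, are distinct. Two of them with equal $j$ never coincide. Two with different $j$ coincide for exactly one $u$. Hence at most $d^{2n+2}$ states are not good.

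Fix a good $u$. For a word $w$, write $p(w)$ for the product of the probabilities of its letters. Let $P_\varphi$ be the law of $L_1^n$ given $\varphi$ and $U_0=u$. When $\varphi$ is random, $a_1^n$ and $L_1^n$ are independent i.i.d.\ words. An input word that agrees with $a_1^n$ in exactly its first $j$ letters before diverging then visits states with independent labels. Therefore
\[
\E\bigl[P_\varphi(L_1^n)\mid a_1^n,L_1^n\bigr]\le\sum_{j=0}^np(a_1^j)\,p(L_{j+1}^n).
\]
Jensen's inequality gives
\[
\E\bigl[-\log_2P_\varphi(L_1^n)\bigr]
\ge\E\min_{0\le j\le n}\bigl[-\log_2p(a_1^j)-\log_2p(L_{j+1}^n)\bigr]-\log_2(n+1).
\]
The expression in the minimum equals $nH(p)$ plus two partial sums of bounded centered i.i.d.\ variables. By Doob's $L^2$ maximal inequality, the right side is at least $nH(p)-O(\sqrt n)$, with a constant that depends only on $p$.

Take $n$ large and then $K$ large. By \eqref{eq:birch}, the expectation of the nonnegative quantity $H(p)-h_\varphi$ is as small as we wish. By the law of large numbers, the law of $\varphi(U_0)$ is close to $p$ with high probability. Markov's inequality now gives a labeling for which this law is within $\delta$ of $p$ and $h_\varphi>H(p)-\delta$.

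\emph{The register.}
In the walk of the register with parameters $K$ and $r$, write $D_n=(u_{n-r-1},\dots,u_{n+r})$. Then $u_{n+r+1}=d\,u_{n-r-1}+z_n$. Along the $2r+2$ residue classes of time, $(u_n)$ consists of independent copies of the chain above. Consequently $(z_n,D_n)$ is an irreducible aperiodic finite Markov chain of entropy $H(p)$, and the walk is Bernoulli.

The process $\varphi(u_n)$ has the same marginal law and entropy rate as $(L_i)$. Fact~\ref{fact:ornstein}(b) gives a generating process $(b_n)$ of law $p^\Z$ with $\Pr(b_0\ne\varphi(u_0))<\eta/(2r+1)$. Let $\Phi$ be the inverse of the map $(z,D_0)\mapsto b$. With probability greater than $1-\eta$, the word $b_{-r}^r$ equals $(\varphi(u_{-r}),\dots,\varphi(u_r))$, which is a function of the core.
\end{proof}

\section{Proof of the Signaling Lemma}
\label{app:signal}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Refine $\xi$ so that \eqref{eq:tables} holds and $f$ is a function of $(\xi,V)$. We work in the product system carrying $\widehat Z$. By Lemma~\ref{lem:stage}(c) and stationarity, $\widehat Z$ is independent of $\cE_k\vee\sigma(D_t)$ for every $t$.

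\emph{Visibility.}
Let $q\ne q'$ be two values of $D$, and let $x,x'$ be values of $\xi$. We claim that
\begin{equation}
v(x,q)=v(x,q')\quad\Longrightarrow\quad v(x',\Pi(x,a)q)\ne v(x',\Pi(x,a)q')\quad\text{for both }a.
\label{eq:visible}
\end{equation}
If the views agree, the same register is active in $q$ and $q'$, and they differ only in its oldest entry. After the update they differ in its newest entry. That entry belongs to the core, which the next view determines.

\emph{Encoding.}
Let $N$ be large and put $\ell=\lfloor\kappa N\rfloor$. The entropy rate of $\xi$ is at most $2^{-k}h<\gamma^2\kappa$. By the Shannon--McMillan theorem there is a set $\mathcal T$ of at most $2^{\gamma^2\kappa N}$ words with $\mu(\xi_0^{N-1}\in\mathcal T)\to1$. Use Fact~\ref{fact:towers}(a) to choose a tower of height $N$ in $\cE_k$ whose base is independent of $\xi_0^{N-1}$ and whose complement has measure less than $N^{-2}$. Each visit to the base starts a \emph{frame} of $N$ times. The \emph{name} of the frame is its $\xi$-word.

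Choose independent fair bits $c(i,x,y)$, where $0\le i<\ell$, $x\in\mathcal T$, and $y$ ranges over the views. In a frame with name $x\in\mathcal T$ that starts at time $t$, put
\[
f'_{t+i}=c(i,x,V_{t+i}),\qquad 0\le i<\ell.
\]
Call these $\ell$ times a \emph{coded segment}. At all other times put $f'_n=f_n$. For every table $c$, the variable $f'$ is $\cG_k$-measurable and $\mu(f'\ne f)\le\kappa$. Write $\widehat Y_n=f'_n\oplus\widehat Z_n$.

\emph{Testing.}
A \emph{hypothesis} is a triple $(t,x,q_0)$, where $t\in\Z$, $x\in\mathcal T$, and $q_0$ is a value of $D$. For $0\le i<\ell$ compute
\[
w_i=\widehat Y_{t+i}\oplus c(i,x,v(x_i,q_i)),\qquad q_{i+1}=\Pi(x_i,w_i)q_i.
\]
Accept the hypothesis if $\sum_iw_i\le(\varepsilon+\gamma)\ell$. Call it \emph{true} if a frame with name $x$ starts at $t$ and $q_0=D_t$. Call it \emph{sound} if such a frame starts at $t$ and $q_\ell=D_{t+\ell}$.

A true hypothesis has $w_i=\widehat Z_{t+i}$. By Hoeffding's inequality, a given hypothesis is true and rejected with probability at most $e^{-2\gamma^2\ell}$. We show that, for large $N$, it is unsound and accepted with probability at most $e^{-\gamma^2\ell}$. These probabilities include the choice of $c$.

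First suppose that no frame with name $x$ starts at $t$. Condition on everything except $c$. Since $\ell\le N/2$, the interval $[t,t+\ell)$ meets at most one coded segment. Prescribe a value of the word $w$. This fixes all the $q_i$, and the event that the test produces $w$ becomes a system of $\ell$ linear equations over $\mathbb F_2$ in the entries of $c$.

Equation $i$ contains an entry whose first two indices are $(i,x)$. It contains at most one other entry, whose first two indices are $(i+s,x')$. The pair $(s,x')\ne(0,x)$ does not depend on $i$. The coefficient matrix restricted to the $\ell$ entries of the first kind is therefore triangular with unit diagonal, and the system has rank $\ell$. Thus $w$ is uniform on $\{0,1\}^\ell$. Since $1/2-(\varepsilon+\gamma)=3\gamma$, it is accepted with probability at most $e^{-18\gamma^2\ell}$.

Now suppose that a frame with name $x$ does start at $t$. Condition on $\cE_k$ and $D_t$. At step $i$ reveal $\widehat Z_{t+i}$ and the entries $c(i,\cdot,\cdot)$. If $v(x_i,q_i)\ne V_{t+i}$, then $w_i$ has conditional mean $1/2$. Otherwise $w_i=\widehat Z_{t+i}$, which has conditional mean $\varepsilon$.

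Once $q_i=D_{t+i}$, the two trajectories stay equal. For an unsound hypothesis they therefore differ throughout. By \eqref{eq:visible}, their views then differ at one or both of any two consecutive steps. The conditional means sum to at least
\[
\varepsilon\ell+(1/2-\varepsilon)\lfloor\ell/2\rfloor\ge(\varepsilon+2\gamma)\ell-1.
\]
By the Hoeffding--Azuma inequality, the probability of being unsound and accepted is at most $\exp(-2(\gamma\ell-1)^2/\ell)$. This is at most $e^{-\gamma^2\ell}$ for large $N$.

\emph{Decoding.}
There are $O(N2^{\gamma^2\kappa N})$ hypotheses with $|t|\le3N$. By a union bound, with probability tending to one all true hypotheses among them are accepted and all unsound ones are rejected. By the choice of the tower, with probability tending to one the interval $[-3N,3N]$ is also covered by frames whose names lie in $\mathcal T$.

On these events, the accepted hypotheses reveal the starting times and names of all frames that start in $[-3N,3N]$. The first such frame starts before time $-2N$. Any accepted hypothesis for it gives the true value of $D_n$ at a time $n<-N$. From then on, the frame data and $D_n$ determine $f'_n$. This gives $\widehat Z_n=\widehat Y_n\oplus f'_n$, and \eqref{eq:tables} gives $D_{n+1}$.

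For $N>r$, the recursion recovers $(\xi_0,D_0,\widehat Z_{-r}^{\,r})$ from $\widehat Y_{-3N}^{4N}$. Its error probability, averaged over $c$, tends to zero. Fix a large $N$ and a table $c$ for which the error probability is less than $\alpha$.
\end{proof}

\end{document}
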